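\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^d}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pn}[1]{\|#1\|_{\mathcal{P}}}
\newcommand{\est}{\hat{\theta}_{n,\lambda}}
\newcommand{\cmp}{\tilde{\theta}}

\begin{document}

\title{A Short Proof of the A Priori Estimates\\ for Two-layer Neural Networks}
\author{Claude}
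\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the a priori estimates of E, Ma and Wu for two-layer neural networks with path norm regularization. It rests on one induction over random signs and one integral over the radius of the path norm ball. The norm of the estimator is never estimated, no result from empirical process theory is quoted, and one inequality covers both noiseless and noisy data. The estimator and the range of the regularization parameter are the original ones. The resulting bounds are slightly stronger and have explicit constants.
\end{abstract}

\section{Introduction}

An error bound for a learning method is called a priori if it involves the target function but not the trained model. For two-layer neural networks, a basic result of this kind is due to E, Ma and Wu \cite{emw}. Suppose that a network with $m$ neurons is fitted to $n$ samples in dimension $d$, with a path norm penalty of strength $\lambda\geq 4\sqrt{2\ln(2d)/n}$. They bound its squared error, up to logarithmic factors, by
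\[
\frac{\gamma^2}{m}+\lambda\max\{1,\gamma\},
\]
where $\gamma$ is the Barron norm of the target. No upper bound on $m$ is required.

The difficulty is that generalization bounds apply to a ball of fixed radius, while the norm of the estimator is random. In \cite{emw}, a union bound over radii gives an a posteriori estimate whose confidence term depends on this norm. To remove the dependence, the authors bound the regularized risk of a comparison network, deduce a bound on the norm of the estimator, and substitute it back. They then repeat these steps for noisy data.

In this paper we show that this loop can be avoided. The penalty itself supplies a probability density on the radii, through the identity
\begin{equation}\label{eq:identity}
e^{-c\pn{\theta}}=\int_{\pn{\theta}}^{\infty}c\,e^{-cQ}\,dQ ,\qquad c>0,
\end{equation}
in which $Q$ runs over exactly the balls that contain $\theta$. The exponential moment of the penalized generalization gap over all networks is therefore at most an average of exponential moments over balls, and this average can be computed in one line.

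The contributions are as follows.
\begin{itemize}
\item We prove both main theorems of \cite{emw} from first principles. Apart from elementary integration, we use only the inequalities of Jensen and Markov and $\cosh s\le e^{s^2/2}$. All the work on generalization is in Section~\ref{sec:gap}.
\item We handle the noise by an exact identity for the truncated risk. This also repairs a step of \cite{emw}, whose truncation lemma fails when the noise level is small.
\end{itemize}

\section{Related work}

\subsection{Proofs of a priori estimates}
The proof in \cite{emw} uses the Rademacher complexity of the path norm ball \cite{nts}; see also \cite{bach}. It quotes three results from \cite{ssbd}: the Rademacher generalization theorem, the contraction lemma, and the complexity bound for the $\ell_1$ ball. The same scheme is applied to general activations in \cite{lmw}.

The simplest variant known to us is the one given by E, Ma and Wang \cite{emwang} for residual networks. It keeps the union bound and the three quoted results, but absorbs the cost of the union bound into the penalty, so that it too needs no bound on the norm of the estimator. In our normalization, this raises the threshold for $\lambda$ by a term of order $B/\sqrt n$, where $B$ is the truncation level of the loss. That argument therefore does not cover the full range of $\lambda$ in \cite{emw}. Table~\ref{tab:comp} compares the proofs.

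\begin{table}[!h]
\renewcommand{\arraystretch}{1.2}
\centering
\begin{tabular}{l|ccc}
\hline
 & \cite{emw} & \cite{emwang} & this paper\\ \hline\hline
results quoted from learning theory & 3 & 3 & 0\\
confidence term depending on the norm, to be removed & Yes & Yes & No\\
separate deviation bound for the comparison network & Yes & Yes & No\\
bound on the norm of the estimator & Yes & No & No\\
threshold for $\lambda$ raised & No & Yes & No\\ \hline
\end{tabular}
\caption{What the three proofs require.}
\label{tab:comp}
\end{table}

Other arguments concern different estimators. For least squares without clipping, \cite{txl} uses homogeneity to bound the in-sample error, with $\lambda$ depending on the confidence level. For convex penalized least squares, \cite{bt} removes this dependence by Gaussian concentration. Our loss is clipped and truncated, which destroys both homogeneity and convexity. Faster rates in fixed dimension are known for other choices of $\lambda$, by heavier methods; see \cite{lls} and the references there.

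\subsection{Origin of the tools}
The approximation step is Maurey's sampling argument \cite{pisier,barron}, and symmetrization is classical \cite{lt}. Lemma~\ref{lem:sign} is a consequence of the contraction principle \cite{lt} and the bounded differences inequality \cite{mcd}. We prove it directly, by running the two-point proof of the former \cite{mz,ssbd} and the martingale proof of the latter as one induction. Inequality \eqref{eq:max} is the usual sub-Gaussian maximal inequality. Using it to avoid losing a factor on a finite union of classes is an idea found in \cite{mpr,grs}.

The integral over radii is a continuous relative of the peeling device \cite{vdg} and of the method of mixtures \cite{robbins}. Exponential moments of penalized suprema are studied in \cite{spok}, and are bounded by sums over shells in \cite{pz}. What we add is the use of \eqref{eq:identity} for this problem, the identity behind Lemma~\ref{lem:trunc}, and the resulting short argument.

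\section{Preliminaries}

We work in the setting of \cite{emw}. The sample $S=\{z_i=(x_i,y_i)\}_{i=1}^n$ consists of independent copies of $z=(x,y)$, where $x\in X=[-1,1]^d$. As in \cite{emw}, $\ln(2d)\ge1$, that is, $d\geq2$. The target $f^*(x)=\EE[y|x]$ takes values in $[0,1]$, and the noise is $\xi=y-f^*(x)$. The noise need not be independent of $x$.

The activation $\sigma$ is $1$-Lipschitz, and $\sigma(\alpha t)=\alpha\sigma(t)$ for $\alpha\geq0$. In particular $|\sigma(t)|\le|t|$. A network of width $m$ with parameters $\theta=\{(a_k,w_k)\}_{k=1}^m$ and its path norm are
\[
f(x;\theta)=\sum_{k=1}^m a_k\sigma(w_k^Tx),\qquad \pn{\theta}=\sum_{k=1}^m|a_k|\,\|w_k\|_1 .
\]
Outputs are clipped by $Tu=\max\{\min\{u,1\},0\}$. The clipping is implicit in the notation of \cite{emw}, and we write it out. The quantity to be bounded is
\[
\cE(\theta)=\EE_x|Tf(x;\theta)-f^*(x)|^2 .
\]
For $B\geq1$, let $\ell_B(u,y)=\frac12\min\{(Tu-y)^2,B^2\}$ and
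\[
L_B(\theta)=\EE\,\ell_B(f(x;\theta),y),\qquad
\hat L_B(\theta)=\frac1n\sum_{i=1}^n\ell_B(f(x_i;\theta),y_i).
\]
Since $r\mapsto\frac12\min\{r^2,B^2\}$ is $B$-Lipschitz,
\begin{equation}\label{eq:lip}
|\ell_B(u,y)-\ell_B(u',y)|\le B|Tu-Tu'|\le B\min\{|u-u'|,1\}.
\end{equation}

\begin{definition}[Regularized estimator]
We denote by $\est$ any minimizer, among networks of width $m$, of
\[
J_\lambda(\theta)=\hat L_B(\theta)+\lambda B(\pn{\theta}+1).
\]
\end{definition}

If $\xi=0$ we take $B=1$. The loss is then never truncated, and $\est$ is the noiseless estimator of \cite{emw}. The symbol $\lesssim$ hides universal constants only.

\subsection{Barron space}
Let $\Sph=\{w\in\RR^d:\|w\|_1=1\}$. Consider representations
\begin{equation}\label{eq:rep}
f(x)=\int_{\Sph}a(w)\sigma(w^Tx)\,d\pi(w),\qquad x\in X,
\end{equation}
where $\pi$ is a probability measure and $a$ is measurable.

\begin{definition}[Barron space]
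For $p\ge1$, $\gamma_p(f)$ is the infimum of $\|a\|_{L^p(\pi)}$ over all representations \eqref{eq:rep}, and $\cB_p(X)=\{f:\gamma_p(f)<\infty\}$.
\end{definition}

Since $\gamma_1\le\gamma_2$, it is enough to prove bounds in terms of $\gamma_1$.

\subsection{Approximation property}
\begin{theorem}\label{thm:approx}
For every $f\in\cB_1(X)$ and $m\geq1$, there is a network $\cmp$ of width $m$ with
\[
\EE_x|f(x;\cmp)-f(x)|^2\le\frac{\gamma_1^2(f)}{m},\qquad \pn{\cmp}\le\gamma_1(f).
\]
\end{theorem}

The standard proof is in Appendix~\ref{app:approx}. Clipping can only bring a number closer to $f^*(x)\in[0,1]$, so for $f=f^*$ we also have $\cE(\cmp)\le\gamma_1^2(f^*)/m$.

\section{Main results}

Throughout, $\lambda_n=4\sqrt{2\ln(2d)/n}$ and $\delta\in(0,1)$. We start with exact labels.

\begin{theorem}[Noiseless case]\label{thm:noiseless}
Let $\xi=0$, $B=1$, $f^*\in\cB_1(X)$ and $\lambda\geq\lambda_n$. With probability at least $1-\delta$,
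\[
\cE(\est)\le\frac{\gamma_1^2(f^*)}{m}+2\lambda\gamma_1(f^*)+4\sqrt{\frac{2\ln(7/\delta)}{n}} .
\]
\end{theorem}

\subsection{Allowing for noise}

\begin{assumption}\label{ass:noise}
There are constants $c_0,\tau_0,\sigma_0$ such that $\PP[|\xi|>t]\le c_0e^{-t^2/(2\sigma_0^2)}$ for all $t\geq\tau_0$.
\end{assumption}

As in \cite{emw}, the loss is now truncated at $B_n=1+\max\{\tau_0,\sigma_0^2\ln n\}$.

\begin{theorem}[Main result, noisy case]\label{thm:noisy}
Let Assumption~\ref{ass:noise} hold, and let $B=B_n$, $f^*\in\cB_1(X)$ and $\lambda\geq\lambda_n$. With probability at least $1-\delta$,
\[
\cE(\est)\le\frac{4\gamma_1^2(f^*)}{m}+8\lambda B_n\gamma_1(f^*)
+16B_n\sqrt{\frac{2\ln(7/\delta)}{n}}+\frac{40c_0\sigma_0^2}{\sqrt n}.
\]
\end{theorem}

\subsection{Comparison with the original statements}
With $\hat\gamma_2=\max\{1,\gamma_2(f^*)\}$, the main theorem of \cite{emw} asserts that
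\begin{equation}\label{eq:original}
\cE(\est)\lesssim\frac{\gamma_2^2(f^*)}{m}+\lambda B_n\hat\gamma_2
+\frac{B_n^2}{\sqrt n}\bigg(\hat\gamma_2+\sqrt{\ln(n/\delta)}+c_0\sigma_0^2
+\sqrt{\frac{\EE[\xi^2]}{n^{1/2}\lambda}}\bigg).
\end{equation}
Their noiseless theorem is \eqref{eq:original} with $B_n=1$ and without the last two terms. Both follow from the theorems above, because $\gamma_1\le\gamma_2$, $B_n\geq1$ and $\sqrt{\ln(7/\delta)}\le2\hat\gamma_2+\sqrt{\ln(n/\delta)}$. Our bounds have $B_n$ in place of $B_n^2$, no $n$ inside the logarithm, and no term in $\EE[\xi^2]$.

\begin{remark}[The exponent in the noise assumption]\label{rem:exponent}
The assumption in \cite{emw} is printed with $e^{-t^2/\sigma_0}$. The proof there uses $e^{-t^2/(2\sigma_0^2)}$, as does the assumption in \cite{emwang}, and we have adopted this form. The printed form is also covered. For $\sigma_0\geq1/2$ it implies Assumption~\ref{ass:noise}. For $\sigma_0<1/2$ it gives Theorem~\ref{thm:noisy} with the last term multiplied by a factor depending only on $\sigma_0$ (Appendix~\ref{app:tail}). Some such factor is necessary: under the printed form, \eqref{eq:original} is false with a universal constant (Appendix~\ref{app:examples}).
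\end{remark}

\section{Proofs}

\subsection{Bounding the penalized generalization gap}\label{sec:gap}

Let $\eps_1,\dots,\eps_n$ be independent uniform signs. For a function $U$ of these signs and a number $M$, write
\[
U\preceq M\qquad\text{if}\qquad \EE\,e^{sU}\le e^{sM+ns^2/2}\ \text{ for all } s>0 .
\]
If $U_1,\dots,U_N\preceq M$ with $N\ge2$, Jensen's inequality gives $e^{s\EE\max_jU_j}\le\sum_j\EE\,e^{sU_j}\le Ne^{sM+ns^2/2}$. Taking $s=\sqrt{2\ln(N)/n}$, we get
\begin{equation}\label{eq:max}
\EE\max_{j\le N}U_j\le M+\sqrt{2n\ln N}.
\end{equation}

The first lemma removes a nonlinearity. It will be used for the activation and for the loss.

\begin{lemma}[One sign at a time]\label{lem:sign}
Let $V\subset\RR^n$ be nonempty and bounded. Let $\phi_1,\dots,\phi_n$ be $1$-Lipschitz, with $|\phi_i(v_i)|\le1$ for all $v\in V$. Then
\[
\sup_{v\in V}\sum_{i=1}^n\eps_i\phi_i(v_i)\ \preceq\ \EE\sup_{v\in V}\sum_{i=1}^n\eps_iv_i .
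\]
\end{lemma}

\begin{proof}
The left side is $U_n$ and the right side is $U_0$, where
\[
U_k=\EE_{\eps_{k+1},\dots,\eps_n}\sup_{v\in V}\Big(\sum_{i\le k}\eps_i\phi_i(v_i)+\sum_{i>k}\eps_iv_i\Big).
\]
Fix $k\geq1$ and all signs except $\eps_k$, and let $F(v)$ be the sum of the terms with $i\ne k$. For $u,v\in V$,
\begin{align*}
[F(u)+\phi_k(u_k)]+[F(v)-\phi_k(v_k)]&\le F(u)+F(v)+|u_k-v_k|\\
&\le\sup_{v'\in V}[F(v')+v'_k]+\sup_{v'\in V}[F(v')-v'_k].
\end{align*}
Take the supremum over $u,v$ and average over $\eps_{k+1},\dots,\eps_n$. This shows that, given $\eps_1,\dots,\eps_{k-1}$, the two values of $U_k$ have mean at most $U_{k-1}$. They differ by at most $2$, since $|\phi_k(v_k)|\le1$. Hence
\[
\EE_{\eps_k}e^{sU_k}\le e^{sU_{k-1}}\cosh s\le e^{sU_{k-1}+s^2/2}.
\]
Apply this for $k=n,\dots,1$.
\end{proof}

The second lemma treats all networks at once, whatever their norm.

\begin{lemma}[Integration over the radius]\label{lem:radius}
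Fix $x_1,\dots,x_n\in X$ and $1$-Lipschitz functions $\phi_i:\RR\to[-1,1]$. Let $G(\theta)=\sum_i\eps_i\phi_i(f(x_i;\theta))$ and $\Lambda=n\lambda_n/2=2\sqrt{2n\ln(2d)}$. Then for all $s>0$,
\[
\EE\exp\Big(s\sup_\theta\big[G(\theta)-\Lambda\pn{\theta}\big]\Big)\le7e^{ns^2/2}.
\]
\end{lemma}

\begin{proof}
We pass through the network from input to output. The quantity $\sup_{w\in\Sph}\sum_i\eps_iw^Tx_i$ is the largest of the $2d$ sums $\pm\sum_i\eps_ix_{ij}$. Each of them is $\preceq0$, because $\cosh(sx_{ij})\le e^{s^2/2}$. By \eqref{eq:max}, the expectation of this quantity is at most $\Lambda/2$. Lemma~\ref{lem:sign}, applied to $\sigma$ and to $-\sigma$, gives
\[
H_\pm:=\sup_{w\in\Sph}\Big(\pm\sum_i\eps_i\sigma(w^Tx_i)\Big)\preceq\frac\Lambda2 .
\]
Let $H=\max\{H_+,H_-\}\geq0$. By \eqref{eq:max} and $d\geq2$,
\[
\EE H\le\frac\Lambda2+\sqrt{2n\ln2}\le\frac\Lambda2\Big(1+\frac1{\sqrt2}\Big)\le\frac67\Lambda .
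\]
Homogeneity of $\sigma$ gives $\sum_i\eps_if(x_i;\theta)\le\pn{\theta}H$. So Lemma~\ref{lem:sign}, now with $V=\{(f(x_i;\theta))_{i}:\pn{\theta}\le Q\}$, gives
\[
Z(Q):=\sup_{\pn{\theta}\le Q}G(\theta)\preceq\frac67\Lambda Q\qquad\text{for every }Q\geq0 .
\]
By \eqref{eq:identity}, every $\theta$ satisfies
\[
e^{s[G(\theta)-\Lambda\pn{\theta}]}=\int_{\pn{\theta}}^\infty s\Lambda\,e^{s[G(\theta)-\Lambda Q]}\,dQ
\le\int_0^\infty s\Lambda\,e^{s[Z(Q)-\Lambda Q]}\,dQ .
\]
The right side does not depend on $\theta$, and its expectation is at most
\[
e^{ns^2/2}\int_0^\infty s\Lambda\,e^{-s\Lambda Q/7}\,dQ=7e^{ns^2/2}.\qedhere
\]
\end{proof}

Symmetrization turns this into a bound for the estimator. No assumption on the noise is needed at this stage.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Fix $B\geq1$, $\lambda\geq\lambda_n$ and a network $\cmp$ of width $m$. With probability at least $1-\delta$, every minimizer $\est$ satisfies
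\[
L_B(\est)\le L_B(\cmp)+\lambda B\pn{\cmp}+2B\sqrt{\frac{2\ln(7/\delta)}{n}} .
\]
\end{theorem}

\begin{proof}
Let $g_\theta(z)=[\ell_B(f(x;\theta),y)-\ell_B(f(x;\cmp),y)]/B$, and define
\[
W=\sup_\theta\Big[\frac12\sum_i\big(\EE g_\theta-g_\theta(z_i)\big)-\Lambda\pn{\theta}\Big],\qquad
Y(S,\eps)=\sup_\theta\Big[\sum_i\eps_ig_\theta(z_i)-\Lambda\pn{\theta}\Big].
\]
Both are measurable, by continuity in $\theta$. For each fixed $S$, \eqref{eq:lip} shows that Lemma~\ref{lem:radius} applies to $Y$, with $\phi_i(u)=[\ell_B(u,y_i)-\ell_B(f(x_i;\cmp),y_i)]/B$.

Let $S'=\{z_i'\}$ be an independent copy of $S$. By Jensen's inequality, replacing $\EE g_\theta$ by $g_\theta(z_i')$ in $W$ can only increase $\EE\,e^{sW}$. Exchanging $z_i$ with $z_i'$ whenever $\eps_i=-1$ does not change the law of $(S,S')$. Hence
\begin{align*}
\EE\,e^{sW}&\le\EE\exp\Big(s\sup_\theta\Big[\frac12\sum_i\eps_i\big(g_\theta(z_i')-g_\theta(z_i)\big)-\Lambda\pn{\theta}\Big]\Big)\\
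&\le\EE\,e^{s[Y(S',\eps)+Y(S,-\eps)]/2}\le\EE\,e^{sY(S,\eps)}\le7e^{ns^2/2},
\end{align*}
where the third inequality is convexity of the exponential. Let $r=\sqrt{2n\ln(7/\delta)}$. Markov's inequality with $s=r/n$ gives $\PP[W>r]\le\delta$.

Suppose that $W\le r$. Taking $\theta=\est$ and multiplying by $2B/n$, we obtain
\[
L_B(\est)-L_B(\cmp)\le\Big[\hat L_B(\est)+\lambda_nB\pn{\est}-\hat L_B(\cmp)\Big]+\frac{2Br}{n}.
\]
The bracket is at most $\lambda B\pn{\cmp}$, because $\lambda_n\le\lambda$ and $J_\lambda(\est)\le J_\lambda(\cmp)$.
\end{proof}

\subsection{Proof for the noiseless case}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
Here $\cE=2L_1$. Apply Theorem~\ref{thm:oracle} to the network given by Theorem~\ref{thm:approx} for $f^*$.
\end{proof}

\subsection{Proof for the noisy case}

We do not need the truncated risk to be close to the untruncated one. It is enough that, after subtracting a constant, it controls a fixed fraction of $\cE$.

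\begin{lemma}\label{lem:trunc}
Assume $\EE[\xi^2]<\infty$, and let $R=(\xi^2+2|\xi|+\frac14-B^2)_+$. For every $\theta$,
\[
\tfrac14\cE(\theta)-\EE R\ \le\ 2L_B(\theta)-\EE[\xi^2]\ \le\ \cE(\theta).
\]
\end{lemma}

\begin{proof}
Let $D=Tf(x;\theta)-f^*(x)$, so that $|D|\le1$ and $\EE[D\xi]=0$. Subtracting $\xi^2-2D\xi$ from $\min\{(D-\xi)^2,B^2\}$ gives the identity
\[
2L_B(\theta)-\EE[\xi^2]=\EE\min\{D^2,\ B^2-\xi^2+2D\xi\}.
\]
The minimum is at most $D^2$. Its second entry is at least $\frac14-R$, so both entries are at least $\frac14D^2-R$.
\end{proof}

\begin{lemma}\label{lem:tail}
Under Assumption~\ref{ass:noise} and with $B=B_n$, we have $\EE R\le10c_0\sigma_0^2/\sqrt n$.
\end{lemma}

This is a tail integral, computed in Appendix~\ref{app:tail}.

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Let $\cmp$ be given by Theorem~\ref{thm:approx} for $f^*$. The lower bound of Lemma~\ref{lem:trunc} at $\est$ and the upper bound at $\cmp$ give
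\[
\cE(\est)\le4\cE(\cmp)+8\big[L_{B_n}(\est)-L_{B_n}(\cmp)\big]+4\,\EE R .
\]
Bound the three terms by Theorem~\ref{thm:approx}, Theorem~\ref{thm:oracle} and Lemma~\ref{lem:tail}, respectively.
\end{proof}

\section{Conclusion}

The a priori estimates of \cite{emw} follow from an exponential moment bound for the penalized generalization gap. At the original threshold $\lambda_n$, the penalty already exceeds the expected supremum over each ball by a fixed fraction. This surplus makes the integral over radii converge to a constant, so there is no need to find out which ball contains the estimator. Like the original result, ours concerns global minimizers of the regularized risk and does not address how to compute them.

\appendix

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

We may assume $f\neq0$. Take a representation \eqref{eq:rep} with $A=\int|a|\,d\pi\in(0,\infty)$. Draw $w_1,\dots,w_m$ independently from $|a|\,d\pi/A$, and set $a_k=A\sgn(a(w_k))/m$. The resulting network always has $\pn{\theta}\le A$. For each $x$, $f(x;\theta)$ is the average of $m$ independent variables with mean $f(x)$ and absolute value at most $A$. Hence $\EE_\theta\EE_x|f(x;\theta)-f(x)|^2\le A^2/m$, and some realization has error at most $A^2/m$.

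Now let $A\to\gamma_1(f)$ along a sequence of representations. The chosen parameters are bounded, and both the error and the path norm are continuous in $\theta$. Any limit point serves as $\cmp$. \qed

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Let $t=\sqrt{B_n^2+3/4}-1$, the positive root of $t^2+2t+\frac14=B_n^2$. Then $t\geq\max\{\frac14,B_n-1\}\geq\tau_0$. We also have $t^2\geq B_n-1\geq\sigma_0^2\ln n$, because
\[
(1+t^2)^2-B_n^2=(t^2-\tfrac12)^2+2(t-\tfrac12)^2\geq0 .
\]
Write $\nu=2\sigma_0^2$. Since $2r+2\le10r$ for $r\geq\frac14$,
\begin{equation}\label{eq:tail}
\EE R=\int_t^\infty(2r+2)\,\PP[|\xi|>r]\,dr\le10c_0\int_t^\infty re^{-r^2/\nu}\,dr=5c_0\nu\,e^{-t^2/\nu}.
\end{equation}
The right side is at most $10c_0\sigma_0^2/\sqrt n$. \qed

\medskip
Under the printed assumption discussed in Remark~\ref{rem:exponent}, \eqref{eq:tail} holds with $\nu=\sigma_0$. From $t\geq\sigma_0^2\ln n$ we get $t^2/\sigma_0\geq\sigma_0^3\ln^2n\geq\frac12\ln n-\frac1{16\sigma_0^3}$. The lemma then holds with its bound multiplied by $e^{1/(16\sigma_0^3)}/(2\sigma_0)$, and the rest of the proof of Theorem~\ref{thm:noisy} is unchanged.

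\section{Two examples concerning the noise}\label{app:examples}

These examples are not used in the proofs. They explain the two places where we depart from the text of \cite{emw}. In both, $d=2$, $\sigma$ is the ReLU, and $x=e_1$ almost surely.

\paragraph{The truncation lemma.}
It is claimed in \cite{emw} that $\sup_\theta|L(\theta)-L_{B_n}(\theta)|\le2c_0\sigma_0^2/\sqrt n$, where $L$ is the risk for the untruncated square loss. Let $f^*=0$, $f(e_1;\theta)=1$ and $\xi\sim\mathcal N(0,\sigma_0^2)$ with $\sigma_0\le\frac12$. Both forms of the noise assumption hold with $c_0=2$ and $\tau_0=0$. However,
\[
L(\theta)-L_{B_n}(\theta)=\tfrac12\EE\big((1-\xi)^2-B_n^2\big)_+\geq\EE(1-\xi-B_n)_+\geq\frac{\sigma_0}{\sqrt{2\pi}}-\sigma_0^2\ln n .
\]
For any fixed $n$, this exceeds the claimed bound once $\sigma_0$ is small.

\paragraph{The printed exponent.}
Let $f^*(x)=\frac12\sigma(e_1^Tx)$, $n\geq3$, $c_0=\tau_0=1$ and $\sigma_0=(\ln n)^{-1/2}$, so that $B_n=2$. Put $p=e^{-9/\sigma_0}$ and $b=3p/(1-p)<\frac12$. Let $\xi=3$ with probability $p$, and $\xi=-b$ otherwise. Then $\EE\xi=0$, and $\PP[|\xi|>t]\le e^{-t^2/\sigma_0}$ for all $t\geq1$.

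A sample with $\xi=3$ has truncated loss $2$ for every network. All other samples have $y=\frac12-b$. If $f(e_1;\theta)>\frac12-b$, shrinking the outer weights until equality holds strictly decreases $J_\lambda$. So for every training set, $Tf(e_1;\est)\le\frac12-b$, and
\[
\cE(\est)\geq b^2\geq9e^{-18\sqrt{\ln n}} .
\]
For $m=n$, $\lambda=\lambda_n$ and $\delta=\frac12$, the right side of \eqref{eq:original} is $O(\sqrt{\ln(n)/n})$, which is of smaller order as $n\to\infty$.

\begin{thebibliography}{99}

\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18, 2017.

\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem{bt} P. C. Bellec and A. B. Tsybakov. Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

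\bibitem{emwang} W. E, C. Ma and Q. Wang. A priori estimates of the population risk for residual networks. arXiv:1903.02154.

\bibitem{emw} W. E, C. Ma and L. Wu. A priori estimates of the population risk for two-layer neural networks. \emph{Commun. Math. Sci.}, 17:1407--1425, 2019. arXiv:1810.06397. Our comments refer to the arXiv text.

\bibitem{grs} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. In \emph{Conference on Learning Theory}, 2018.

\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{lls} W. Li, F. Liu and L. Shi. Shallow ReLU$^s$ networks in $L^p$-type and Sobolev spaces: approximation and path-norm controlled generalization. arXiv:2605.18468.

\bibitem{lmw} Z. Li, C. Ma and L. Wu. Complexity measures for neural networks with general activation functions using path-based norms. arXiv:2009.06132.

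\bibitem{mpr} A. Maurer, M. Pontil and B. Romera-Paredes. An inequality with applications to structured sparsity and multitask dictionary learning. In \emph{Conference on Learning Theory}, 2014.

\bibitem{mcd} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem{mz} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.}, 4:839--860, 2003.

\bibitem{nts} B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. In \emph{Conference on Learning Theory}, 2015.

\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{pz} N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. arXiv:2302.10726.

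\bibitem{robbins} H. Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.}, 41:1397--1409, 1970.

\bibitem{ssbd} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem{spok} V. Spokoiny. A penalized exponential risk bound in parametric estimation. arXiv:0903.1721.

\bibitem{txl} M. Taheri, F. Xie and J. Lederer. Statistical guarantees for regularized neural networks. arXiv:2006.00294.

\bibitem{vdg} S. van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\end{thebibliography}

\end{document}
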